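# Estimating overidentified linear models with heteroskedasticity and arbitrary leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-instrument theory for jackknife IV estimators assumes that leverages are bounded away from one. This paper asks what high leverage costs, and whether the row-wise division in JIVE1 should be dropped when leverage is high. With a fixed number of controls and bounded heteroskedasticity of unknown form, I find the minimax rate for every instrument matrix. It is $1/\mu+\rho^*/\mu^2$, where $\mu^2$ measures instrument strength and $\rho^*$ is an explicit function of the leverages. A member of the $\lambda_1$-class of Wang (2023), which keeps the division, attains this rate. Estimators without the division, including JIVE2, UOJIVE2 and HFUL, can be inconsistent under i.i.d. normal errors even when $\mu^2$ is proportional to the sample size. The theory extends to restricted forms of heteroskedasticity, and to any number of controls under a sharp leverage condition. I also disprove Wang's conjecture that UOJIVE2 is consistent in the outlier design of that paper.

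***Keywords:*** Instrumental variables (IV), leverage, Jackknife IV estimator (JIVE), k-class estimator, many weak instruments, minimax rate

## 1 Introduction

Jackknife estimators are a standard remedy for the bias of two-stage least squares (TSLS) with many instruments. With $K$ instruments and concentration parameter $\mu^2$, they are consistent under heteroskedasticity if $\mu^2/\sqrt K\to\infty$ (Chao et al., 2012; Hausman et al., 2012). Mikusheva and Sun (2022) show that this condition is necessary. Its sufficiency rests on what Wang (2023) calls Assumption BA: the leverages $D_i$ are bounded away from one. Recent work maintains this assumption (Crudu et al., 2026).

Assumption BA fails in simple designs. A judge who hears one case produces a leverage of one. If dummies for both judges and prosecutors are instruments, then $g$ cases that link them in an isolated cycle each have leverage $1-1/g$.

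Wang (2023) arranges IV estimators into five classes that connect OLS, TSLS and the two JIVEs of Angrist et al. (1999). Two of the classes follow JIVE1 in dividing each row of the projection matrix by a version of $1-D_i$. Wang argues that this division is harmful under high leverage and favors UOJIVE2, which omits it. This raises two questions. How well can any estimator do without Assumption BA? Does one of the five classes do that well?

This paper answers both. With a fixed number of controls, $\sqrt K$ must be replaced by

$$
\rho^*=\min_{S\subseteq\{1,\dots,N\}}\Bigg\{|S|+\Big(\sum_{i\notin S}\frac{D_i}{1-D_i}\Big)^{1/2}\Bigg\}. \tag{1}
$$

A uniformly consistent estimator exists if and only if $\mu^2/\rho^*\to\infty$, and the minimax rate is then $1/\mu+\rho^*/\mu^2$. The $\lambda_1$-class estimator with $\lambda=1-1/\rho^*$ attains this rate when the first-stage errors have bounded densities. A one-line modification removes the density condition. Each of the other four classes fails in some design, for every nonrandom choice of its parameter.

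These statements follow from finite-sample bounds that hold for every design and for a range of heteroskedasticity models. The bounds also cover many controls. The classical threshold survives whenever $d_i+D_i$ is bounded away from one from below, where $d_i$ is the leverage of the controls. It can fail at $d_i+D_i=1$.

The closest earlier result is the lower bound of Mikusheva and Sun (2022). It uses homoskedastic errors with known covariance, so leverage plays no role in it. Hansen and Kozbur (2014) and Dovì et al. (2024) accommodate very rich first stages by ridge regularization, but do not determine the best rate for a given design. Ackerberg and Devereux (2009) introduced a shifted row-wise divisor to reduce approximate bias. With many controls, Kolesár (2013), Chao et al. (2023) and Mikusheva and Sun (2024) use matrices with an exactly zero diagonal. Goldsmith-Pinkham et al. (2025) characterize the estimators of the first two papers by constrained optimization. I allow a nonzero diagonal and balance its bias against variance, using the duality between linear estimators and a modulus of continuity developed by Donoho (1994).

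Section 2 gives the setup. Section 3 proves the lower bound and Section 4 attains it. Section 5 treats the other four classes, Section 6 treats many controls, and Section 7 treats Wang's outlier design. Section 8 concludes. Longer proofs are in the appendices.

## 2 Model setup and existing estimators

### 2.1 Model setup

There are $N$ observations and one endogenous regressor:

$$
y=x\beta+W\gamma+\epsilon,\qquad x=Z^*\pi+W\delta+\eta .
$$

The matrix $Z^*$ has $K_1\ge1$ columns and $W$ has $L_2\ge0$ columns. The design $Z=[Z^*\ W]$ is nonrandom with rank $K=K_1+L_2\le N$. Write $X=[x\ W]$ and $L=L_2+1$.

Let $P$ and $P_W$ be the projections on $Z$ and $W$, and put $M=I-P$, $M_W=I-P_W$ and $\tilde P=P-P_W$. The diagonal entries of $P$, $P_W$ and $\tilde P$ are $D_i$, $d_i$ and $\tilde D_i$, and $D=\operatorname{diag}(D_i)$. The *leverage odds* are $\ell_i=D_i/(1-D_i)\in[0,\infty]$. The first-stage signal is $m=M_WZ^*\pi$. I write $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product.

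What the researcher knows about the heteroskedasticity is described by a set $\mathcal H\subseteq\mathbb R^N$.

**Assumption 1.** The pairs $(\epsilon_i,\eta_i)$ are independent with mean zero, $E\epsilon_i^4\le1$ and $E\eta_i^4\le1$. The vectors $\sigma=(E\epsilon_i\eta_i)_i$ and $(E\eta_i^2)_i$ belong to $\mathcal H$.

**Assumption 2.** The set $\mathcal H\subseteq[-1,1]^N$ is closed, convex and symmetric about zero. It contains the vector $\mathbf 1$ of ones, and it contains the entrywise positive part of each of its elements.

The moment bound of one is a choice of units. I call the case $\mathcal H=[-1,1]^N$ *unrestricted heteroskedasticity*. The constant vectors in this cube give homoskedasticity. Groupwise homoskedasticity and a Lipschitz bound in an observed covariate also satisfy Assumption 2, which is maintained throughout.

For $\mu>0$, let $\Theta(\mu)$ consist of all coefficients with $\|m\|\ge\mu$ and all error laws satisfying Assumption 1. Some statements add the following condition.

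**Assumption D.** Each $\eta_i$ has a density bounded by $\bar f$.

### 2.2 Existing estimators

For an $N\times N$ matrix $C$, let $\hat\beta_C$ be the first entry of $(X'C'X)^{-1}X'C'y$. An undefined estimate counts as an infinite error. Wang's five classes are as follows.

| Class | $C$ | Named members |
|---|---|---|
| $k$ | $(1-k)I+kP$ | OLS, TSLS, Nagar |
| $\lambda_1$ | $(I-\lambda D)^{-1}(P-\lambda D)$ | JIVE1, TSJI1 |
| $\lambda_2$ | $P-\lambda D$ | JIVE2, TSJI2 |
| $\omega_1$ | $(I-D+\omega I)^{-1}(P-D+\omega I)$ | JIVE1, UOJIVE1 |
| $\omega_2$ | $P-D+\omega I$ | JIVE2, UOJIVE2 |

The JIVEs have $\lambda=1$ or $\omega=0$. The TSJIs have $\lambda=1-(L+1)/K$, and the UOJIVEs have $\omega=(L+1)/N$. Wang calls an estimator *approximately unbiased* if $\operatorname{tr}C=L+1$. HLIM and HFUL (Hausman et al., 2012) are $\omega_2$-class estimators with a data-dependent $\omega$.

## 3 The cost of leverage

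### 3.1 Definition of the threshold

The numerator of the TSLS error has mean $\sum_i\tilde D_i\sigma_i$. The leave-one-out product $\epsilon_i(Mx)_i/(1-D_i)$ is unbiased for $\sigma_i$, as in Kline et al. (2020), but its variance can be of order $1/(1-D_i)$. Covariances at high leverage points therefore matter most and are hardest to detect. The next definition measures how much bias they can hide.

**Definition 1.** The *threshold* of the design is $\rho=\sqrt{K_1}+\tau$, where

$$
\tau=\max\Big\{\sum_i\tilde D_ih_i:\ h\in\mathcal H,\ \sum_i(1-D_i)h_i^2\le1\Big\}.
$$

**Lemma 3.1.** *For every design, $\rho^*\ge\sqrt K$. Under unrestricted heteroskedasticity, $\rho/2\le\rho^*\le4\rho+6L_2$.*

The minimum in (1) is found by sorting, since an optimal $S$ collects the largest leverages.

Under homoskedasticity with $N>K$, Definition 1 gives $\rho=\sqrt{K_1}+K_1/\sqrt{N-K}$. Without controls, $\rho^2$ is then of order $KN/(N-K)$, the order familiar from Bekker (1994). This is $N$ times the odds of the average leverage. Under unrestricted heteroskedasticity, what matters is a trimmed sum of the individual odds, which can be much larger.

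### 3.2 A lower bound for all estimators

**Lemma 3.2.** *Let $\Gamma\ne0$ be positive semidefinite with $\Gamma=\tilde P\Gamma\tilde P$. Suppose that $\|\Gamma-M_WHM_W\|_F\le3$, where $H=\operatorname{diag}(h)$ for some $h\in\mathcal H$. Then every estimator $\hat\beta$ satisfies*

$$
\sup_{\Theta(\mu)}\Pr\Big(|\hat\beta-\beta|\ge c_0\min\Big\{1,\frac1\mu+\frac{\operatorname{tr}\Gamma}{\mu^2}\Big\}\Big)\ge\frac14,
$$

*where $c_0=1/28000$. The supremum may be restricted to normal errors with $E\eta_i^2=1/4$.*

Both lemmas are proved in Appendix A. The idea of the second is that a random first stage with covariance proportional to $\Gamma$ cannot be told apart from heteroskedastic noise.

**Theorem 3.1.** *For every design, every $\mu>0$ and every estimator,*

$$
\sup_{\Theta(\mu)}\Pr\Big(|\hat\beta-\beta|\ge c_0\min\Big\{1,\frac1\mu+\frac{\rho}{\mu^2}\Big\}\Big)\ge\frac14 .
$$

*Proof.* Let $h$ attain $\tau$. Its positive part is also feasible and optimal, so take $h\ge0$. Then

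$$
\Gamma=\tilde PH\tilde P+\tilde P/\sqrt{K_1}
$$

is positive semidefinite with trace $\rho$. Since $M_W=\tilde P+M$,

$$
M_WHM_W-\tilde PH\tilde P=M_WHM+MH\tilde P .
$$

Each term on the right has Frobenius norm at most $\|HM\|_F=(\sum_i(1-D_i)h_i^2)^{1/2}\le1$. Also $\|\tilde P/\sqrt{K_1}\|_F=1$. Lemma 3.2 applies. ∎

## 4 From k-class to row-wise k-class

### 4.1 An error bound without Assumption BA

**Definition 2.** For a matrix $C$, put $A=M_WC$ and

$$
R(C)=\max_{h\in\mathcal H}\sum_iA_{ii}h_i+\|A\|_F .
$$

Suppose that $CZ=Z$. Then $Ax=m+A\eta$, $A'W=0$ and $R(C)\ge\|A\tilde P\|_F=\sqrt{K_1}\ge1$. Partialling out $W$ gives $\hat\beta_C-\beta=U/Q$, where

$$
U=m'\epsilon+\epsilon'A\eta,\qquad Q=x'Ax=\|m\|^2+(m+A'm)'\eta+\eta'A\eta . \tag{2}
$$

The usual argument shows that $Q/\|m\|^2\to1$. It is not available here, because the general bound $\|A'm\|\le R(C)\|m\|$ may exceed $\|m\|^2$. However, it is enough that $Q$ avoids a neighborhood of zero, and Assumption D ensures this with high probability. For other errors, such as those of a binary regressor, define

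$$
\hat\beta^\dagger_C=\frac{\hat x'y}{\hat x'x},\qquad \hat x=A\Big(x+\operatorname{sign}(Q)\frac{A'x}{\|A'x\|}\Big),
$$

with $\operatorname{sign}(0)=1$. This adds a unit vector to $x$ before forming fitted values, so that $|\hat x'x|=|Q|+\|A'x\|$.

**Lemma 4.1.** *Let $C$ be nonrandom with $CZ=Z$. Let $\alpha\in(0,1)$ and $c_\alpha=144/\alpha$. If $r\ge R(C)$ and $\mu^2\ge c_\alpha r$, then*

$$
\sup_{\Theta(\mu)}\Pr\Big(|\hat\beta_C^\dagger-\beta|>c_\alpha\Big(\frac1\mu+\frac{r}{\mu^2}\Big)\Big)\le\alpha. \tag{3}
$$

*Over the laws that also satisfy Assumption D, the same statement holds for $\hat\beta_C$, with a constant $c_\alpha$ depending only on $\alpha$ and $\bar f$.*

### 4.2 The optimal matrix

The *row-wise k-class* gives each observation its own k-class parameter:

$$
C_k=I-\operatorname{diag}(k_1,\dots,k_N)M .
$$

All members satisfy $C_kZ=Z$. The k-class has constant $k_i$, the $\lambda_1$-class has $k_i=1/(1-\lambda D_i)$, and the $\omega_1$-class has $k_i=1/(1-D_i+\omega)$. Minimizing $R(C_k)$ is a convex problem that involves only the design and $\mathcal H$.

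Controls enter through one factor. Let $q=\max_i d_i/(1-D_i)$, with $0/0=0$. Put

$$
\kappa=\begin{cases}\min\{1+\sqrt{L_2},\ (1-q)^{-1/2}\}&\text{if }q<1,\\ 1+\sqrt{L_2}&\text{otherwise.}\end{cases}
$$

**Lemma 4.2.** *For every design, $\min_kR(C_k)\le\kappa\rho$. If $N>K$, the minimum subject to $\operatorname{tr}C_k=L+1$ is at most $7\kappa\rho$.*

**Lemma 4.3.** *Let $C^*$ be the $\lambda_1$-class matrix with $\lambda=1-1/\rho^*$. Then $R(C^*)\le3(1+\sqrt{L_2})\rho^*$.*

Appendix B proves Lemmas 4.1–4.3. Substituting the last two into the first gives the upper bound.

**Theorem 4.1.** *For every design, (3) holds whenever $\mu^2\ge c_\alpha r$ in each of the following cases:*

1. *$C$ minimizes $R$ over the row-wise k-class, and $r=\kappa\rho$.*
2. *$N>K$, $C$ minimizes $R$ over the approximately unbiased members of that class, and $r=7\kappa\rho$.*
3. *$C=C^*$, and $r=3(1+\sqrt{L_2})\rho^*$.*

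*Under Assumption D, the same is true of the unmodified estimator $\hat\beta_C$.*

None of these estimators uses $\mu$. Case 2 shows that approximate unbiasedness costs at most a constant factor. Theorems 3.1 and 4.1 and Lemma 3.1 now give the main conclusion.

**Corollary 1.** *Along any sequence of designs with $\kappa$ bounded, an estimator that is consistent uniformly over $\Theta(\mu)$ exists if and only if $\mu^2/\rho\to\infty$. In that case the minimax rate in probability is $1/\mu+\rho/\mu^2$. If $L_2$ is bounded and heteroskedasticity is unrestricted, then $\rho$ may be replaced by $\rho^*$, and $C^*$ attains the rate.*

In the last case, (1) gives the exact replacement for Assumption BA. The threshold is of order $\sqrt K$ if and only if the leverage odds sum to $O(K)$ after $O(\sqrt K)$ of them are left out.

## 5 Inconsistency of the other four classes

In this section there are no controls, heteroskedasticity is unrestricted, and $g\to\infty$ through even integers.

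### 5.1 Estimators without the row-wise division

**Design 1.** There are $g^2/2$ groups of size two and $g$ groups of size $g$, so $N=2g^2$. Each group has its own instruments, which span the vectors on that group orthogonal to $(1,-1,\dots,1,-1)$. This is the span of the judge and prosecutor dummies on a cycle. The signal $m_i$ is one in the large groups and zero in the pairs, so $\mu^2=N/2$.

**Theorem 5.1.** *In Design 1:*

1. *Let $C\neq0$ be any nonrandom sequence of the form $cP+\Lambda$, with $c$ scalar and $\Lambda$ diagonal. There are normal errors satisfying Assumption 1 under which $\hat\beta_C$ is inconsistent. If the diagonal of $C$ is nonnegative, the errors can be taken i.i.d.*
2. *HLIM and HFUL are inconsistent under i.i.d. normal errors.*
3. *Under the error laws used in parts 1 and 2, JIVE1, UOJIVE1 and $\hat\beta_{C^*}$ have error $O_P(N^{-1/4})$. This is the minimax rate.*

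Part 1 covers the $k$-, $\lambda_2$- and $\omega_2$-classes, and its last sentence covers JIVE2, TSJI2 and UOJIVE2. Deleting the diagonal of $P$ leaves the signal $\sum_i(1-D_i)m_i^2$, so it discards most of the information at high leverage points. The division restores that information.

The design also shows the cost of heteroskedasticity. If the errors are known to be homoskedastic, Corollary 1 gives the rate $N^{-1/2}$.

### 5.2 Estimators with other divisors

**Design 2.** There are $g$ pairs, each with its own instrument $(\sqrt{1-t},\sqrt t)$, where $t=g^{-2}$. There are also $g^2-g$ groups of size $g^2$, each with its own dummy. The signal is zero in the pairs and constant elsewhere, with $\mu^2=g^{3/2}$.

**Theorem 5.2.** *In Design 2 there are i.i.d. normal errors under which $\hat\beta_{C^*}$ is consistent, while TSJI1 and the $\omega_1$-class estimator with any nonrandom sequence $\omega\ge0$ are inconsistent.*

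Both theorems are proved in Appendix C. Among the five classes with nonrandom tuning, only the $\lambda_1$-class can therefore be rate optimal in every design. This is a comparison of worst cases over the direction of $m$. It does not rank the estimators at each particular first stage.

## 6 Many controls

The factor $\kappa$ can stay bounded when $L_2$ is proportional to $N$.

**Theorem 6.1.**

1. *If $\max_i(d_i+D_i)\le1-c$ for some $c>0$, then $\kappa\rho\le2\sqrt{K_1}/c$. For fixed $c$, uniform consistency is thus possible if and only if $\mu^2/\sqrt{K_1}\to\infty$, whatever the number of controls.*
2. *For every $n$ there is a design with $N=3n$, $K_1=L_2=n$, $D_i\le3/4$ and $d_i+D_i=1$ for all $i$, in which the bound of Theorem 3.1 holds with $n$ in place of $\rho$ under unrestricted heteroskedasticity.*

*Proof.* In part 1, $d_i\le(1-c)(1-D_i)$, so $\kappa\le c^{-1/2}$. By Cauchy–Schwarz, $\tau^2\le\sum_i\tilde D_i^2/(1-D_i)\le K_1/c$. Since also $\rho\ge\sqrt{K_1}$, Corollary 1 applies.

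For part 2, take $n$ triples. Give each its own control $w=(\sqrt2,1,1)'/2$ and its own instrument $z=(0,1,-1)'/\sqrt2$. The residual direction is $u=(-\sqrt2,1,1)'/2$, so $1-D_i=u_i^2=w_i^2=d_i$. Take $h=(-1,1,1)$ in each triple. Then $Hu=w$ and $Hz=z$, so $M_WHM_W=\tilde P$. Apply Lemma 3.2 with $\Gamma=\tilde P$. ∎

In part 2 Assumption BA holds, yet no estimator is uniformly consistent even with $\mu^2$ proportional to $N$. Both $\rho$ and $\kappa$ are of order $\sqrt n$ there, so the factor $\kappa$ cannot be removed from Theorem 4.1. This lower bound uses the fact that $\gamma$ and $\delta$ are unrestricted.

## 7 The outlier design

Wang's evidence against the division comes from a simulation in which one error variance diverges, so Assumption 1 fails. Let $N=n^2+1$. The model has an intercept and five dummy instruments, each equal to one on its own $n$ observations. One further observation, the first, has instruments $(n^{2/3},0,0,0,0)$. The five first-stage slopes are one and both intercepts are zero. The errors are i.i.d. normal with $\operatorname{Var}\epsilon_i=0.8$, $\operatorname{Var}\eta_i=1$ and covariance $-0.6$, except that the first structural error is inflated to $\epsilon_1=N^{1/3}e$, where $e\sim N(0,0.8)$.

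Wang conjectures that UOJIVE2 is consistent here and UOJIVE1 is not. Only the second half is true.

**Theorem 7.1.** *As $n\to\infty$,*

$$
\hat\beta_{UOJIVE1}-\beta=e+o_P(1),\qquad \hat\beta_{UOJIVE2}-\beta=e/6+o_P(1).
$$

The proof is in Appendix D. The limit law of UOJIVE2 has variance $0.8/36\approx0.022$. Wang reports variances of $0.024$ and $0.021$ at the two largest sample sizes. Dropping the division reduces the limiting effect of this outlier by a factor of six but does not remove it.

## 8 Conclusion

With few controls, the minimax rate of IV estimation depends on the design only through its leverages. Under bounded heteroskedasticity of unknown form, it is attained by keeping the row-wise division and using the divisor $1-D_i+D_i/\rho^*$. The results concern rates for one endogenous regressor with a linear first stage. Sharp constants and inference without Assumption BA are not addressed.

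## Appendix A. Proofs for Section 3

### A.1 Proof for Lemma 3.1

Let $S$ attain (1). Put $s=|S|$ and $p^2=\sum_{i\notin S}\ell_i$, so that $\rho^*=s+p$. Then $K=\sum_iD_i\le s+p^2\le\rho^{*2}$. For every $h$ feasible in Definition 1, Cauchy–Schwarz gives

$$
\sum_i\tilde D_ih_i\le s+\Big(\sum_{i\notin S}\frac{D_i^2}{1-D_i}\Big)^{1/2}\le\rho^* .
$$

Hence $\rho\le2\rho^*$.

The reverse bound uses a duality that is needed again in Appendix B. Let $\tilde d=(\tilde D_i)_i$. For any positive semidefinite $J$,

$$
v(J):=\min_b\Big\{\max_{h\in\mathcal H}h'(\tilde d-Jb)+\sqrt{b'Jb}\Big\}=\max\{h'\tilde d:\ h\in\mathcal H,\ h'Jh\le1\}. \tag{4}
$$

To see this, note that the expression is continuous, linear in $h$ and convex in $b$, and that $\mathcal H$ is compact and convex. Sion's minimax theorem therefore allows the order of optimization to be exchanged. The infimum of $\sqrt{b'Jb}-h'Jb$ over $b$ is zero if $h'Jh\le1$ and $-\infty$ otherwise. The minimum in (4) is attained because the objective is a continuous function of $J^{1/2}b$ and is at least $\|J^{1/2}b\|$. In particular, $v(I-D)=\tau$.

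For the cube, (4) yields a vector $b$ with $\tau=\tau_1+\tau_2$, where

$$
\tau_1=\sum_i|\tilde D_i-b_i(1-D_i)|,\qquad \tau_2=\Big(\sum_ib_i^2(1-D_i)\Big)^{1/2}.
$$

Let $S'=\{i:|D_i-b_i(1-D_i)|\ge1/4\}$. Since $\sum_id_i=L_2$, we have $|S'|\le4(\tau_1+L_2)$.

Take $i\notin S'$. If $D_i\le1/2$, then $\ell_i\le2D_i$. Otherwise $b_i(1-D_i)>1/4$, so $\ell_i\le1/(1-D_i)\le16b_i^2(1-D_i)$. Therefore

$$
\rho^*\le4(\tau_1+L_2)+\sqrt{2K}+4\tau_2\le4\rho+6L_2. \qquad ∎
$$

### A.2 Proof for Lemma 3.2

I use the standard method of two mixtures (Tsybakov, 2009, Chapter 2). Put $a=1/20$ and

$$
t=a\min\{1,\operatorname{tr}\Gamma/(700\mu^2)\}.
$$

*The mixtures.* For each sign $\pm$, draw the following independently:

- $f\sim N(0,(a/t)\Gamma)$;
- $g_1,g_2\sim N(0,TP_W)$, where $T$ is chosen below;
- centered normal pairs $(u_i,v_i)$ with unit variances and covariance $\mp ah_i$.

Set

$$
2x=f+g_1+v,\qquad 2y=\pm tf+g_2+u .
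$$

Given $(f,g_1,g_2)$, this is the model with $\beta=\pm t$, $m=f/2$, $W\gamma=(g_2\mp tg_1)/2$, $\eta=v/2$ and $\epsilon=(u\mp tv)/2$. The error variances are at most $1/2$, so the fourth moments are below one. The vectors $\sigma=\mp(ah+t\mathbf 1)/4$ and $\mathbf 1/4$ lie in $\mathcal H$. Thus Assumption 1 holds.

*Their distance.* Under the two mixtures, $(2y,2x)$ is centered normal with common diagonal covariance blocks

$$
V_y=I+TP_W+at\Gamma,\qquad V_x=I+TP_W+(a/t)\Gamma ,
$$

and cross-covariance $\pm a\Delta$, where $\Delta=\Gamma-H$. Let $F=aV_y^{-1/2}\Delta V_x^{-1/2}$ and $G=(I+TP_W)^{-1}$. Since $V_y^{-1},V_x^{-1}\preceq G$ and $G\to M_W$ as $T\to\infty$,

$$
\|F\|_F^2\le a^2\operatorname{tr}(G\Delta G\Delta)\longrightarrow a^2\|\Gamma-M_WHM_W\|_F^2\le9a^2 .
$$

Fix $T$ so that $\|F\|_F\le1/5$. After a common linear change of variables, the two laws are products of standard bivariate normal laws with correlations $\pm\phi_j$, where the $\phi_j$ are the singular values of $F$. Their Kullback–Leibler divergence is

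$$
\sum_j\frac{2\phi_j^2}{1-\phi_j^2}\le\frac1{12}.
$$

By Pinsker's inequality the total variation distance is below $1/4$. Hence $\Pr_+(\hat\beta\le0)+\Pr_-(\hat\beta>0)\ge3/4$. Under one of the mixtures, $|\hat\beta-\beta|\ge t$ with probability at least $3/8$.

*Instrument strength.* Let $\nu_j$ be the eigenvalues of $(a/t)\Gamma$. Their sum $\nu$ is at least $700\mu^2$. For $s>0$,

$$
\Pr(\|f\|^2\le s\nu)\le \mathrm e^{1/2}E\exp\Big(-\frac{\|f\|^2}{2s\nu}\Big)=\mathrm e^{1/2}\prod_j\Big(1+\frac{\nu_j}{s\nu}\Big)^{-1/2}\le\sqrt{\mathrm es}.
$$

Taking $s=4/700$ gives $\Pr(\|m\|<\mu)\le1/8$. Therefore $\sup_{\Theta(\mu)}\Pr(|\hat\beta-\beta|\ge t)\ge1/4$.

*The term $1/\mu$.* Fix $m$ with $\|m\|=\mu$ and let $t'=a\min\{1,1/\mu\}$. Take $x=m+v/2$ and $y=\pm t'm+u/2$, with $u,v$ independent standard normal vectors. Both laws lie in $\Theta(\mu)$ as above, and their divergence is $8t'^2\mu^2\le1/50$. The same testing argument gives the bound with $t'$ in place of $t$.

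Finally, $\max\{t,t'\}\ge c_0\min\{1,1/\mu+\operatorname{tr}\Gamma/\mu^2\}$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof for Lemma 4.1

The terms $A_{ii}(\epsilon_i\eta_i-\sigma_i)$ and $A_{ij}\epsilon_i\eta_j+A_{ji}\epsilon_j\eta_i$, $i<j$, are centered and mutually uncorrelated. So $\epsilon'A\eta$ has mean $\sum_iA_{ii}\sigma_i$ and variance at most $2\|A\|_F^2$. The same argument applies to $\eta'A\eta$. For any nonrandom $C$, Assumption 1 thus gives

$$
E(\epsilon'A\eta)^2\le2R(C)^2,\qquad E(\eta'A\eta)^2\le2R(C)^2. \tag{5}
$$

Write $n=\|m\|$, $v=m+A'm$ and $T=3/\sqrt\alpha$. By Markov's inequality, the following bounds hold together with probability at least $1-8/T^2$:

$$
|m'\epsilon|\le Tn,\qquad |v'\eta|\le T\|v\|,\qquad \max\{|\epsilon'A\eta|,|\eta'A\eta|,\|A'\epsilon\|,\|A'\eta\|\}\le Tr. \tag{6}
$$

*The modified estimator.* We have $\hat\beta_C^\dagger-\beta=\hat x'\epsilon/\hat x'x$. On (6), $|\hat x'\epsilon|\le|U|+\|A'\epsilon\|\le T(n+2r)$. Since $A'x=A'm+A'\eta$, we also have $\|v\|\le n+\|A'x\|+Tr$. By (2),

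$$
n^2\le|Q|+T\|v\|+Tr\le T(|Q|+\|A'x\|)+Tn+2T^2r .
$$

As $n^2\ge16T^2r$ and $r\ge1$, the last two terms sum to at most $n^2/2$. Thus $|\hat x'x|=|Q|+\|A'x\|\ge n^2/(2T)$. The error is at most $2T^2(n+2r)/n^2$, which proves (3).

*The unmodified estimator.* If independent variables have densities bounded by $\bar f$, then every linear combination with a unit coefficient vector has a density bounded by $\sqrt2\bar f$ (Rudelson and Vershynin, 2015, Theorem 1.2). Put $\theta=\min\{1/2,1/(6\bar fT^3)\}$.

If $\|v\|\le n^2/(2T)$, then $|n^2+v'\eta|\ge\theta n^2$ on (6). Otherwise,

$$
\Pr(|n^2+v'\eta|<\theta n^2)\le\frac{2\sqrt2\,\bar f\theta n^2}{\|v\|}\le T^{-2}.
$$

In either case, with probability at least $1-9/T^2=1-\alpha$, we have $|U|\le T(n+r)$ and $|Q|\ge\theta n^2-Tr$. Take $c_\alpha=2T/\theta$. Then $n^2\ge c_\alpha r$ gives $|Q|\ge\theta n^2/2$, and the error is at most $c_\alpha(n+r)/n^2$. ∎

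### B.2 Proof for Lemma 4.2

Put $b_i=k_i-1$, $B=\operatorname{diag}(b)$ and $J=M_W\circ M$. Then $A=\tilde P-M_WBM$. Its diagonal is $\tilde d-Jb$. Since $M\tilde P=0$,

$$
\|A\|_F^2=K_1+\|M_WBM\|_F^2=K_1+b'Jb .
$$

The minimum of $R(C_k)$ is therefore attained, and it is at most $\sqrt{K_1}+v(J)$. It remains to compare $v(J)$ with $v(J_0)=\tau$, where $J_0=I-D=J+P_W\circ M$.

First, let $b$ be optimal in (4) for $J_0$. Then $b'Jb\le\|BM\|_F^2=b'J_0b$. For $h\in\mathcal H$ and $H=\operatorname{diag}(h)$,

$$
|h'(P_W\circ M)b|=|\operatorname{tr}(HP_WBM)|\le\|HP_W\|_F\|BM\|_F\le\sqrt{L_2}\sqrt{b'J_0b}.
$$

Hence $v(J)\le(1+\sqrt{L_2})\tau$.

Second, if $q<1$, then

$$
h'Jh=\|HM\|_F^2-\|P_WHM\|_F^2\ge\sum_i(1-D_i-d_i)h_i^2\ge(1-q)h'J_0h .
$$

If $h$ is feasible on the right of (4) for $J$, then $\sqrt{1-q}\,h$ is feasible for $J_0$. Hence $v(J)\le(1-q)^{-1/2}\tau$. This proves the first claim.

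For the second, let $C$ be the minimizer. Since $CW=W$, we have $\operatorname{tr}C=\operatorname{tr}A+L_2$. Put $c=(\operatorname{tr}A-2)/(N-K)$. Then $C-cM$ is in the row-wise k-class and has trace $L+1$. Because $\pm\mathbf 1\in\mathcal H$, we have $|\operatorname{tr}A|\le R(C)$. Thus

$$
R(C-cM)\le R(C)+2|\operatorname{tr}A-2|\le3R(C)+4\le7R(C). \qquad ∎
$$

### B.3 Proof for Lemma 4.3

For any $C$, Cauchy–Schwarz gives $\sum_i|(P_WC)_{ii}|\le\sqrt{L_2}\|C\|_F$. Therefore

$$
R(C)\le\sum_i|C_{ii}|+(1+\sqrt{L_2})\|C\|_F. \tag{7}
$$

Use $S$, $s$ and $p$ from Appendix A.1. We have $C^*=P-\operatorname{diag}(b)M$, where $b_i=\lambda D_i/(1-D_i+D_i/\rho^*)$ and $0\le\lambda<1$. Since $(1-D_i+D_i/\rho^*)^2\ge4D_i(1-D_i)/\rho^*$,

$$
0\le C^*_{ii}=\frac{D_i/\rho^*}{1-D_i+D_i/\rho^*}\le\min\Big\{1,\frac{\ell_i}{\rho^*}\Big\},\qquad b_i^2(1-D_i)\le\min\Big\{\frac{\rho^*}4,\ell_i\Big\}.
$$

Use the first term of each minimum on $S$ and the second off $S$. This gives

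$$
\sum_iC^*_{ii}\le s+\frac{p^2}{\rho^*}\le\rho^*,\qquad \|C^*\|_F^2\le K+\frac{s\rho^*}4+p^2\le2\rho^{*2}.
$$

Substitute these in (7). ∎

## Appendix C. Proofs for Section 5

**Lemma C.1.** *Suppose that there are no controls and $C\ne0$ is nonrandom. Write $R=\sum_i|C_{ii}|+\|C\|_F$. Let the errors be normal with variances $1/2$ and covariances $s_i/4$, where $|s_i|\le1$ and $s_iC_{ii}=|C_{ii}|$. Then*

$$
\Pr(|\epsilon'Cx|\ge R/8)\ge1/324 .
$$

*If in addition $|m'Cm|+\|Cm\|+\|C'm\|=O(R)$, then $x'Cx=O_P(R)$ and $\hat\beta_C$ is inconsistent.*

*Proof.* The variable $U=\epsilon'Cx$ has mean $\sum_i|C_{ii}|/4$. Given $\eta$, the $\epsilon_i$ are independent with variance at least $3/8$. Hence

$$
\operatorname{Var}U\ge\tfrac38E\|Cx\|^2\ge\tfrac3{16}\|C\|_F^2,
$$

and $EU^2\ge R^2/32$. A polynomial of degree two in normal variables satisfies $EU^4\le81(EU^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality then gives $\Pr(U^2\ge EU^2/2)\ge1/324$.

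By (5), $E|x'Cx|\le|m'Cm|+\|Cm\|+\|C'm\|+\sqrt2R$. The last claim follows because $\hat\beta_C-\beta=U/x'Cx$. ∎

If the diagonal of $C$ is nonnegative, the choice $s_i=1$ gives i.i.d. errors.

### C.1 Proof for Theorem 5.1

The leverages are $1/2$ in the pairs and $1-1/g$ in the large groups.

*Part 1.* Write $C=c(P-D)+\operatorname{diag}(\theta)$. The pairs contribute $g^2$ off-diagonal entries equal to $c/2$, so $R\ge\|\theta\|_1+|c|g/2$. Also $Cm=C'm=(c/g)m+\theta\circ m$. Both $|m'Cm|$ and $\|Cm\|$ are therefore at most $|c|g+\|\theta\|_1\le2R$. Apply Lemma C.1.

*Part 2.* Take $\beta=0$ and use Lemma C.1 with $C=P-D$ and $s_i=0$. Here $R$ is of exact order $g$. Both estimators have the form

$$
\frac{x'C\epsilon-\hat\alpha\,x'\epsilon}{x'Cx-\hat\alpha\,x'x}.
$$

For HLIM, $\hat\alpha$ is the smallest eigenvalue of $(\bar X'\bar X)^{-1}\bar X'C\bar X$, where $\bar X=[y\ x]$. We have $\bar X'\bar X/N\to\operatorname{diag}(1/2,1)$ in probability and $\bar X'C\bar X=O_P(g)$. So $\hat\alpha=O_P(1/g)$. The Fuller correction changes $\hat\alpha$ by $O_P(1/N)$.

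Since $x'\epsilon=O_P(g)$ and $x'x=O_P(g^2)$, the numerator is $x'C\epsilon+O_P(1)$ and the denominator is $O_P(g)$. The first claim of Lemma C.1 gives inconsistency.

*Part 3.* The odds sum to $g^3$, so $\rho^*\le g^{3/2}$. Any $S$ with $|S|\le g^2/2$ leaves a sum of at least $g^2(g-1)/2$. Thus $\rho^*$ is of exact order $g^{3/2}$. As $\mu=g$, the minimax rate is $g^{-1/2}$, which is of order $N^{-1/4}$.

Every $\omega_1$-class matrix with $\omega\ge0$ satisfies

$$
C_{ii}=\frac{\omega}{1-D_i+\omega},\qquad \sum_{j\ne i}C_{ij}^2=\frac{D_i(1-D_i)}{(1-D_i+\omega)^2}\le\ell_i. \tag{8}
$$

For $\omega\le2/N$ this gives $R(C)\le4g+g^{3/2}$. Apply Lemma 4.1 to JIVE1 and UOJIVE1, and Theorem 4.1 to $C^*$. ∎

### C.2 Proof for Theorem 5.2

Use the errors of Lemma C.1 with $s_i=1$. Here $K=g^2$. Taking $S$ to be the $g$ observations with leverage $1-t$ gives $\rho^*\le g+\sqrt{2K}\le3g$. So $\mu^2/\rho^*\to\infty$ and $\hat\beta_{C^*}$ is consistent.

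Each of the other estimators is in the row-wise k-class, has a nonnegative diagonal, and has $k_i$ constant on the support of $m$. Hence $Cm=C'm=m$. By Lemma C.1, it suffices to show that $R$ is at least of order $g^{3/2}$.

For TSJI1, and for $\omega\le t$, the divisor in each of the $g$ high leverage rows is at most $3t$. Each such row has an off-diagonal entry of at least $g\sqrt{1-t}/3$. Thus $\|C\|_F\ge g^{3/2}\sqrt{1-t}/3$.

For $\omega>t$, (8) gives $C_{ii}\ge t/2$ for all $i$. As $N\ge g^4/2$, the trace is at least $g^2/4$. ∎

## Appendix D. Proof for Theorem 7.1

Put $z=n^{2/3}$ and $f=Ex$. Then $f_1=z$, another $5n$ entries of $f$ are one, and the rest are zero. Let $\epsilon^0$ be $\epsilon$ with its first entry set to zero. Bound (5) applies to $(\epsilon^0,\eta)$ up to a constant. Both estimators have $\omega=3/N$.

For $n\ge6$, every row of $Z$ other than the first occurs at least $n$ times, so $D_i\le1/n$ for $i>1$. The odds $\ell_1$ equal the variance of the leave-one-out fitted value under independent unit-variance errors. That value is $z$ times the mean of the first dummy group, plus $1-z$ times the mean of the omitted group. Thus

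$$
\ell_1=\frac{z^2}n+\frac{(z-1)^2}{n^2-5n},\qquad 1-D_1\sim n^{-1/3}.
$$

*UOJIVE1.* By (7) and (8), $R=R(C)=O(n^{1/6})$. The vector $m$ is $f$ minus its mean, so $m_1\sim n^{2/3}$ and $\sum_{i>1}m_i^2=O(n)$. By (2),

$$
Q=\|m\|^2+O_P(R\|m\|)=n^{4/3}(1+o_P(1)),
$$

$$
U=(m_1+O_P(R))\epsilon_1+O_P(\sqrt n+R)=n^{4/3}(e+o_P(1)).
$$

Hence $U/Q=e+o_P(1)$.

*UOJIVE2.* The matrix $C=P-D+\omega I$ is symmetric, and $\sum_i|C_{ii}|+\|C\|_F=O(1)$. It acts on $f$ and $\mathbf 1$ by multiplying entry $i$ by $1-D_i+\omega$. Therefore

$$
(Cf)_1\sim n^{1/3},\qquad f'Cf\sim6n,\qquad \|Cf\|=O(\sqrt n),
$$

$$
\mathbf 1'C\mathbf 1\sim n^2,\qquad f'C\mathbf 1=O(n),\qquad \|C\mathbf 1\|=O(n).
$$

It follows that $x'Cx=6n+o_P(n)$, that $x'C\mathbf 1$ and $\mathbf 1'C\epsilon$ are $O_P(n)$, and that

$$
x'C\epsilon=(Cx)_1\epsilon_1+x'C\epsilon^0=ne+o_P(n).
$$

Eliminating the intercept gives

$$
\hat\beta_{UOJIVE2}-\beta=\frac{x'C\epsilon-(x'C\mathbf 1)(\mathbf 1'C\epsilon)/\mathbf 1'C\mathbf 1}{x'Cx-(x'C\mathbf 1)^2/\mathbf 1'C\mathbf 1}=\frac e6+o_P(1). \qquad ∎
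$$

## References

Ackerberg, D. and Devereux, P. (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. *Review of Economics and Statistics* 91.

Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14.

Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.

Chao, J., Swanson, N., Hausman, J., Newey, W. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28.

Chao, J., Swanson, N. and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. *Journal of Econometrics* 235.

Crudu, F., Mellace, G. and Sándor, Z. (2026). Jackknife instrumental variable inference. arXiv:2604.15437.

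Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Dovì, M.-S., Kock, A. and Mavroeidis, S. (2024). A ridge-regularized jackknifed Anderson-Rubin test. *Journal of Business & Economic Statistics* 42.

Goldsmith-Pinkham, P., Hull, P. and Kolesár, M. (2025). Leniency designs: An operator's manual. arXiv:2511.03572.

Hansen, C. and Kozbur, D. (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. *Journal of Econometrics* 182.

Hausman, J., Newey, W., Woutersen, T., Chao, J. and Swanson, N. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quantitative Economics* 3.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

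Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Mikusheva, A. and Sun, L. (2024). Weak identification with many instruments. *Econometrics Journal* 27.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L. B. (2023). Estimating overidentified linear models with heteroskedasticity and outliers. arXiv:2305.17615.
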